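# Robust Dynamic Pricing with Outlier Customers: One Policy and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits dynamic pricing with limited inventory and an unknown nonparametric demand curve, when an adaptive adversary controls demand in up to $\varepsilon T$ of the $T$ selling periods. Chen and Wang (2023) proved that regret $\widetilde O(\varepsilon T+\sqrt T)$ is attainable without knowing $\varepsilon$. Their proof analyzes one policy for sufficient inventory, another for insufficient inventory, and a meta-algorithm that chooses between them. We give a short, self-contained proof with a single policy, which moves the previous price by a power of two of grid steps toward a target drawn from exponential weights. By concavity, a move toward the best target removes a constant fraction of the current optimality gap. The regret is $O(\varepsilon T+\sqrt T\log T)$ for every $T\ge 2$ and every $\varepsilon$. The proof needs neither strong concavity nor smoothness of the revenue function, and it allows the clearance price to equal the revenue-maximization price.

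**Keywords:** dynamic pricing • outlier customers • inventory constraint • exponential weights

## 1. Introduction

A retailer who learns demand from sales must expect some customers not to fit the model. These customers distort the demand estimates, and they may also consume stock that was meant for later periods. Chen and Wang (2023) formalized this problem through an online $\varepsilon$-contamination model. Demand follows an unknown curve $f_0$ except in at most $\varepsilon T$ periods, whose timing and demand curves are chosen by an adaptive adversary. Their main result (Theorem 4 there) is that a policy ignorant of both $f_0$ and $\varepsilon$ can attain regret $\widetilde O(\varepsilon T+\sqrt T)$.

Their proof follows the form of the fluid-optimal price, which is the larger of the revenue-maximization price $p^o$ and the clearance price $p^c$. It learns $p^o$ by Follow-the-Regularized-Leader (FTRL) with a Tsallis-type regularizer. It learns $p^c$ by parallel bisection searches, one for each guess of $\varepsilon$. It then decides which price is larger by randomized exploration over doubling epochs.

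This paper proves the guarantee without separating the two cases. We use two observations.

1. *It is enough to compete with partial moves.* Associate with each target price an expert who recommends moving at least halfway from the previous price toward that target. If step lengths are powers of two, the experts together recommend only $O(\log T)$ different prices, so exponential weights competes with all of them at cost $O(\sqrt T\log T)$. The expert with the best target shrinks our previous optimality gap by a constant factor. Our cumulative gap is therefore bounded by a fraction of itself plus this cost.

2. *The inventory multiplier is a threshold.* Charge the maximum price for each unit of expected demand above the inventory rate. The charge applies exactly at prices below $p^c$. A second copy of exponential weights can learn this threshold from the same sales.

Exponential weights is valid for arbitrary loss sequences, so each outlier period only adds a constant to the regret. Table 1 compares the two proofs.

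**Table 1.** Comparison with the Original Proof

| | Chen and Wang (2023) | This paper |
|---|---|---|
| Policy | FTRL, multithread bisection, partial exploration, meta-algorithm | One loop with two multiplicative updates |
| Tools | Conjugate analysis of FTRL, martingale tail bounds, estimates of $p^o$ and $p^c$ | Exponential-weights inequality, concavity, one variance bound |
| Revenue as a function of demand | Strongly concave and smooth | Concave |
| Other conditions | $p^c\ne p^o$, $\varepsilon\le T^{-\alpha}$, $T$ large | None |
| Regret | $\widetilde O(\varepsilon T+\sqrt T)$ | $O(\varepsilon T+\sqrt T\log T)$ |

The original theorem is phrased as a bound for its authors' meta-algorithm. We establish the same guarantee, in the same model and against the same benchmark, with a different policy. We do not reanalyze their algorithm.

Section 2 reviews earlier work and the origins of our tools. Section 3 states the model. Section 4 presents the policy, Section 5 bounds its regret, and Section 6 concludes. The one textbook inequality we use is proved in Section EC.1, so the argument relies on no outside result.

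## 2. Related Work

Three lines of research bear on this paper.

### 2.1. Literature on Pricing with Limited Inventory

The fluid benchmark is due to Gallego and van Ryzin (1994). Besbes and Zeevi (2009), Wang et al. (2014), and Lei et al. (2014) studied nonparametric demand learning against this benchmark without outliers. The closest work is Chen and Wang (2023), to whom the model and the rate $\widetilde O(\varepsilon T+\sqrt T)$ are due. Theirs is the only earlier proof of this rate that we know.

Running a primal and a dual learner on a Lagrangian payoff is the method of Immorlica et al. (2019) for bandits with knapsacks. We borrow it with one change: our dual learner chooses a threshold function of the price in place of a single multiplier.

### 2.2. Literature on Adversarial Corruptions

The contamination model originates with Huber (1964). Lykouris et al. (2018), Gupta et al. (2019), and Zimmert and Seldin (2021) studied corrupted multiarmed bandits. Bounding the regret by a fraction of itself is the self-bounding technique used by Zimmert and Seldin (2021) and in Lemma 2 of Chen and Wang (2023). In those papers the fraction comes from the regularizer. Here it comes from a move toward the optimal price.

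Recent work on robust pricing includes Gupta et al. (2025), Kalupahana et al. (2026), and Castiglioni and Stradi (2026). These papers treat unlimited supply and buyers whose uncorrupted valuations are fixed or determined by a context, so their results do not cover the present model.

### 2.3. Literature on Bandit Convex Optimization

Our primal learner is EXP4 (Auer et al. 2002), in the loss form presented by Bubeck and Cesa-Bianchi (2012). Our dual learner is Hedge (Freund and Schapire 1997).

The closest antecedent of our first observation is the kernel method of Bubeck et al. (2017). It draws a point from exponential weights, plays only part of the way toward it, and uses convexity to absorb the resulting bias. Probing at geometrically spaced distances also has precedents, in blind search (Dietzfelbinger et al. 2010) and in convex bandits (Bubeck and Eldan 2016, Carpentier et al. 2026). Cheng et al. (2026) allow budgeted perturbations of smooth convex losses.

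These results do not apply directly, because our problem has an inventory constraint and its revenue need not be concave in price. What we add is the choice of experts, namely dyadic steps from the previous price, and its combination with threshold multipliers.

## 3. Model Primitives

We work in the model of Chen and Wang (2023). The retailer starts with inventory $x(1)=x_0T$, where $x_0\in(0,1]$. In period $t=1,\dots,T$, the retailer posts a price $p_t\in[\underline p,\overline p]$, where $0\le\underline p<\overline p$. Demand, sales, and remaining inventory are

$$
D_t=f_t(p_t)+\xi_t\in[0,1],\qquad d_t=\min\{D_t,x(t)\},\qquad x(t+1)=x(t)-d_t .
$$

Before $p_t$ is drawn, an adversary who has seen all earlier periods chooses an outlier indicator $\iota_t\in\{0,1\}$ and a measurable curve $f_t:[\underline p,\overline p]\to[0,1]$. The only restrictions are that $f_t=f_0$ whenever $\iota_t=0$, and that $\sum_t\iota_t\le\varepsilon T$ almost surely. In particular,

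$$
|f_t(p)-f_0(p)|\le\iota_t\qquad\text{for all }p. \tag{1}
$$

We write $\mathbb E_t$ for expectation conditional on everything that precedes the draw of $p_t$, including $\iota_t$ and $f_t$. The noise is centered: $\mathbb E_t[\xi_t\mid p_t]=0$. Sums over $t$ run from $1$ to $T$, and $z^+=\max\{z,0\}$.

### 3.1. Admissible Policies and Regret

An admissible policy $\pi$ knows $T$, $x_0$, and the price range. It draws $p_t$ from a distribution determined by $\{p_s,d_s\}_{s<t}$. Its regret is

$$
\mathfrak R_{T,\varepsilon T}(\pi;f_0,x_0)=Tr^*-\mathbb E\Big[\sum_t p_td_t\Big],\qquad r^*=\max_{p\in[\underline p,\overline p]}p\min\{f_0(p),x_0\}.
$$

The setting without an inventory constraint is the case $x_0=1$.

### 3.2. Assumptions

**Assumption 1 (Monotone and Bi-Lipschitz Demand).** *The curve $f_0$ decreases from $f_0(\underline p)=1$ to $f_0(\overline p)=0$. For some constants $0<\underline L_p\le\overline L_p$ and all prices $p,p'$,*

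$$
\underline L_p|p-p'|\le|f_0(p)-f_0(p')|\le\overline L_p|p-p'| .
$$

**Assumption 2 (Concave Revenue).** *The function $r(d)=d\,f_0^{-1}(d)$ is concave on $[0,1]$.*

Both follow from the assumptions with the same numbers in Chen and Wang (2023). We write $\kappa=\overline L_p/\underline L_p\ge1$, and we let $p^c=f_0^{-1}(x_0)$ be the clearance price. The policy knows neither quantity.

## 4. A Single Policy for the General Inventory Setting

From now on, prices are measured in units of $\overline p$, so that $\overline p=1$. This preserves both assumptions and the value of $\kappa$, and it divides the regret by $\overline p$. We restore that factor in Theorem 1.

The policy uses the price grid

$$
\mathcal P=\{\underline p+ih:\ i=0,\dots,N\},\qquad N=\lceil\sqrt T\rceil,\qquad h=(1-\underline p)/N .
$$

### 4.1. Key Ideas

**Dyadic steps.** Treating the grid prices as unrelated arms would give a regret bound of order $\sqrt{NT}\approx T^{3/4}$. We therefore restrict the prices available in each period.

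For a current price $p\in\mathcal P$ and a target $q\in\mathcal P$, let $S(p,q)=p$ if $q=p$. Otherwise let

$$
S(p,q)=p+\operatorname{sign}(q-p)\,2^jh,
$$

where $j\ge0$ is the largest integer with $2^jh\le|q-p|$. Since $|q-p|<2^{j+1}h$ and $2^j\le N$, this map has two properties.

- **(S1)** $S(p,q)$ is a grid price between $p$ and $q$, and $|S(p,q)-p|\ge|q-p|/2$.
- **(S2)** For fixed $p$, the map $S(p,\cdot)$ takes at most $K=2\lfloor\log_2N\rfloor+3$ values.

**Threshold multipliers.** For $p,\lambda,d\in[0,1]$, define the Lagrangian payoff

$$
u(p,\lambda,d)=pd-\lambda(d-x_0).
$$

It is affine in $\lambda$. Its values at $\lambda=0$ and $\lambda=1$ are $pd$ and $x_0-(1-p)d$, so $|u|\le1$. It is also affine in $d$, with slope $p-\lambda\in[-1,1]$.

Our objective is the penalized revenue

$$
V(p)=pf_0(p)-(f_0(p)-x_0)^+ .
$$

Because $f_0(p)>x_0$ exactly when $p<p^c$,

$$
V(p)=\min_{\lambda\in[0,1]}u\big(p,\lambda,f_0(p)\big)=u\big(p,\mathbf 1\{p<p^c\},f_0(p)\big). \tag{2}
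$$

Thus one threshold gives the minimizing multiplier at every price, whether or not inventory is scarce.

### 4.2. The Algorithm

Algorithm 1 keeps two distributions on $\mathcal P$. The distribution $w_t$ over targets tries to make $u$ large, and the distribution $v_t$ over thresholds tries to make it small.

**Algorithm 1** (Exponential Weights over Targets and Thresholds)

Set $\eta=1/\sqrt T$ and $p_0=1$, and let $w_1$ and $v_1$ be uniform on $\mathcal P$. For $t=1,\dots,T$:

1. For $p\in\mathcal P$, compute
$$
\pi_t(p)=\sum_{q:\,S(p_{t-1},q)=p}w_t(q),\qquad \lambda_t(p)=\sum_{y>p}v_t(y).
$$
2. Draw $p_t\sim\pi_t$, post it, and observe $d_t$.
3. For $q,y\in\mathcal P$, compute the losses
$$
\ell_t(q)=\frac{\mathbf 1\{S(p_{t-1},q)=p_t\}}{\pi_t(p_t)}\Big[1-u\big(p_t,\lambda_t(p_t),d_t\big)\Big],\qquad m_t(y)=1+u\big(p_t,\mathbf 1\{p_t<y\},d_t\big).
$$
4. Update $w_{t+1}(q)\propto w_t(q)e^{-\eta\ell_t(q)}$ and $v_{t+1}(y)\propto v_t(y)e^{-\eta m_t(y)}$.

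Both distributions are functions of past prices and sales, so the policy is admissible.

## 5. Regret Analysis

We begin with a convention about stock-outs. We have $d_t=D_t$ before the period in which the stock runs out, and no revenue is earned after that period. Revenue is therefore unchanged if we make two modifications:

- The algorithm updates with $D_t$ in place of $d_t$ in all $T$ periods.
- All periods after the stock-out have $\iota_t=0$ and $\xi_t=0$.

The outlier budget and the centering of the noise continue to hold. We analyze this modified run.

Fix a maximizer $q^*$ of $V$ on $\mathcal P$, and define the gap

$$
\Delta(p)=V(q^*)-V(p)\ge0,\qquad p\in\mathcal P .
$$

### 5.1. Removing the Inventory Constraint

The penalty in $V$ pays for the demand lost at a stock-out. It is therefore enough to control the cumulative gap.

**Proposition 1.** *The regret of Algorithm 1 is at most* $\ \mathbb E\big[\sum_t\Delta(p_t)\big]+\varepsilon T+(\kappa+1)\sqrt T$.

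**Proof of Proposition 1.** The total unserved demand is

$$
\sum_t(D_t-d_t)=\Big(\sum_t(D_t-x_0)\Big)^+\le\sum_t\big(f_t(p_t)-x_0\big)^++\Big|\sum_t\xi_t\Big| .
$$

Each unserved unit costs at most $1$ in revenue. The $\xi_t$ are martingale differences bounded by $1$, so $\mathbb E|\sum_t\xi_t|\le(\sum_t\mathbb E\xi_t^2)^{1/2}\le\sqrt T$. Hence

$$
\begin{aligned}
\mathbb E\Big[\sum_tp_td_t\Big]&\ge\mathbb E\sum_t\Big[p_tf_t(p_t)-\big(f_t(p_t)-x_0\big)^+\Big]-\sqrt T\\
&\ge\mathbb E\Big[\sum_tV(p_t)\Big]-\varepsilon T-\sqrt T .
\end{aligned}\tag{3}
$$

The second inequality uses (1) and the fact that $d\mapsto p_td-(d-x_0)^+$ is $1$-Lipschitz.

It remains to compare $V(q^*)$ with $r^*$. The function $p\min\{f_0(p),x_0\}$ increases up to $p^c$, so $r^*=p^*f_0(p^*)$ for some $p^*\ge p^c$. Round $p^*$ up to the nearest grid price $q$. Then $f_0(q)\le x_0$, and

$$
V(q^*)\ge V(q)=qf_0(q)\ge p^*\big(f_0(p^*)-\overline L_ph\big)\ge r^*-\kappa/\sqrt T .
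$$

The last step uses $\underline L_p(1-\underline p)\le f_0(\underline p)-f_0(1)=1$, which gives $\overline L_ph\le\kappa/N$. Thus $Tr^*\le TV(q^*)+\kappa\sqrt T$, and combining this with (3) proves the claim. □

### 5.2. Competing with the Best Target

We use the standard inequality for exponential weights, proved in Section EC.1. It is deterministic, so it holds along every sample path. Squares of vectors are taken coordinatewise.

**Lemma 1.** *Let $\eta>0$ and $z_1,\dots,z_T\in[0,\infty)^n$. Let $\mu_1$ be uniform on $\{1,\dots,n\}$, and let $\mu_{t+1}(i)\propto\mu_t(i)e^{-\eta z_t(i)}$. Then, for every $i$,*

$$
\sum_t\big[\langle\mu_t,z_t\rangle-z_t(i)\big]\le\frac{\ln n}{\eta}+\frac\eta2\sum_t\langle\mu_t,z_t^2\rangle .
$$

Let $a_t=S(p_{t-1},q^*)$ be the price that the best target recommends in period $t$. The next lemma shows that the posted prices do nearly as well as these recommendations.

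**Lemma 2.** *With $B=(4\ln T+15)\sqrt T$,*

$$
\mathbb E\Big[\sum_t\Delta(p_t)\Big]\le\mathbb E\Big[\sum_t\Delta(a_t)\Big]+B+2\varepsilon T .
$$

**Proof of Lemma 2.** Write $u_t=u(p_t,\lambda_t(p_t),D_t)$. Since $|u|\le1$, all losses are nonnegative. The definitions of $\pi_t$ and $\lambda_t$, and the fact that $u$ is affine in $\lambda$, give

$$
\langle w_t,\ell_t\rangle=1-u_t,\qquad\langle v_t,m_t\rangle=1+u_t,\qquad\langle w_t,\ell_t^2\rangle\le\frac4{\pi_t(p_t)},\qquad\langle v_t,m_t^2\rangle\le4 .
$$

Let $y^*$ be the smallest grid price with $y^*\ge p^c$, so that $\mathbf 1\{p<y^*\}=\mathbf 1\{p<p^c\}$ for $p\in\mathcal P$. Apply Lemma 1 to $(w_t,\ell_t)$ at $q^*$ and to $(v_t,m_t)$ at $y^*$, and add the results. The terms $u_t$ cancel, leaving

$$
\sum_t\Big[\big(1-\ell_t(q^*)\big)-\big(m_t(y^*)-1\big)\Big]\le\frac{2\ln(N+1)}\eta+2\eta\sum_t\Big(\frac1{\pi_t(p_t)}+1\Big). \tag{4}
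$$

We take expectations on both sides. The quantity $\mathbb E_t[1/\pi_t(p_t)]$ is the size of the support of $\pi_t$, which is at most $K$ by (S2). Since $N+1\le3\sqrt T$ and $K\le\log_2T+5$, the right side of (4) has expectation at most

$$
2\sqrt T\,\big(\ln(N+1)+K+1\big)\le B .
$$

For the left side, note that $a_t$, $\lambda_t$, and $f_t$ are fixed before $p_t$ is drawn, and that $\pi_t(a_t)\ge w_t(q^*)>0$. Because $u$ is affine and $1$-Lipschitz in $d$, Equations (1) and (2) give

$$
\begin{aligned}
\mathbb E_t\big[1-\ell_t(q^*)\big]&=u\big(a_t,\lambda_t(a_t),f_t(a_t)\big)\ \ge\ V(a_t)-\iota_t,\\
\mathbb E_t\big[m_t(y^*)-1\big]&=\mathbb E_t\Big[u\big(p_t,\mathbf 1\{p_t<p^c\},f_t(p_t)\big)\Big]\ \le\ \mathbb E_t\big[V(p_t)\big]+\iota_t .
\end{aligned}
$$

Therefore $\mathbb E\sum_t[V(a_t)-V(p_t)]\le B+2\varepsilon T$. This is the claim, because $V(a_t)-V(p_t)=\Delta(p_t)-\Delta(a_t)$. □

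### 5.3. Contraction of the Gap and the Main Theorem

The last lemma says that a step toward $q^*$ removes a constant fraction of the gap. It is the only place where we use concavity.

**Lemma 3.** *For every $p\in\mathcal P$,*

$$
\Delta\big(S(p,q^*)\big)\le\Big(1-\frac1{2\kappa}\Big)\Delta(p).
$$

**Proof of Lemma 3.** Both sides vanish if $p=q^*$. Otherwise let $a=S(p,q^*)$. By (S1) and Assumption 1, we have $f_0(a)=(1-\theta)f_0(p)+\theta f_0(q^*)$, where

$$
1\ge\theta=\frac{|f_0(a)-f_0(p)|}{|f_0(q^*)-f_0(p)|}\ge\frac{\underline L_p|a-p|}{\overline L_p|q^*-p|}\ge\frac1{2\kappa}.
$$

Now $V=\phi\circ f_0$, where $\phi(d)=r(d)-(d-x_0)^+$ is concave by Assumption 2. Hence $V(a)\ge(1-\theta)V(p)+\theta V(q^*)$, which is the inequality $\Delta(a)\le(1-\theta)\Delta(p)$. The claim follows because $\Delta(p)\ge0$. □

Lemmas 2 and 3 together bound the cumulative gap by a fraction of itself. We state the result in the original price units.

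**Theorem 1.** *Under Assumptions 1 and 2, for every $T\ge1$, $x_0\in(0,1]$, and $\varepsilon\in[0,1]$, and against every adaptive adversary with at most $\varepsilon T$ outlier periods,*

$$
\mathfrak R_{T,\varepsilon T}(\mathrm{Alg.\,1};f_0,x_0)\le\overline p\,\kappa\Big[5\,\varepsilon T+(8\ln T+34)\sqrt T\Big].
$$

**Proof of Theorem 1.** Take $\overline p=1$ and let $G=\mathbb E[\sum_t\Delta(p_t)]$, which is finite. Since $V(p_0)=0$, we have $\Delta(p_0)\le1$. Together with $\Delta(p_T)\ge0$, this gives $\mathbb E[\sum_t\Delta(p_{t-1})]\le G+1$. By Lemma 2, and by Lemma 3 applied at $p=p_{t-1}$,

$$
G\le\Big(1-\frac1{2\kappa}\Big)(G+1)+B+2\varepsilon T .
$$

Thus $G\le2\kappa(1+B+2\varepsilon T)$. By Proposition 1 and $\kappa\ge1$, the regret is at most

$$
2\kappa(1+B+2\varepsilon T)+\varepsilon T+(\kappa+1)\sqrt T\le\kappa\Big[5\,\varepsilon T+(8\ln T+34)\sqrt T\Big].
$$

Multiplying by $\overline p$ restores the price units. □

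**Remark 1.** Theorem 1 covers every instance of Theorem 4 in Chen and Wang (2023). It also gives the rates of their Theorems 1–3, which treat sufficient and insufficient inventory separately. Its constants do not depend on $x_0$, on $|p^o-p^c|$, or on the curvature of $r$. Their Theorem 5, which we neither use nor reprove, gives a worst-case lower bound of order $\varepsilon T+\sqrt T$ for every policy. For fixed $\overline p$ and $\kappa$, our bound exceeds that order only by one logarithm on the $\sqrt T$ term.

**Remark 2.** The proof shows why the multiplier should depend on the price. The fraction $\theta$ in Lemma 3 changes from period to period, and we may replace it by $1/(2\kappa)$ only because the gap is nonnegative. With a single multiplier, the Lagrangian payoff can exceed $r^*$ in some periods, and this step fails. Competing with thresholds recovers the pointwise minimum in (2), and with it a nonnegative gap.

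## 6. Conclusion

One policy attains regret $O(\varepsilon T+\sqrt T\log T)$ at every inventory level, without estimating $\varepsilon$ or testing whether inventory is scarce. Its analysis consists of two applications of the exponential-weights inequality, one use of concavity, and a bound on lost sales.

We leave two questions open. The first is whether the remaining logarithm is necessary when $\varepsilon$ is unknown. The second is whether a similar argument works for several products, where the demand at an intermediate price vector need not be a convex combination of the demands at the two endpoints.

## References

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1):48–77.

Besbes O, Zeevi A (2009) Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Oper. Res.* 57(6):1407–1420.

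Bubeck S, Cesa-Bianchi N (2012) Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations Trends Machine Learn.* 5(1):1–122.

Bubeck S, Eldan R (2016) Multi-scale exploration of convex functions and bandit convex optimization. *Proc. Conf. Learn. Theory.* arXiv:1507.06580.

Bubeck S, Lee YT, Eldan R (2017) Kernel-based methods for bandit convex optimization. *Proc. 49th ACM Sympos. Theory Comput.*, 72–85.

Carpentier A, Rouyer C, Tsybakov A, Akhavan A (2026) Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. Preprint, arXiv:2607.12938.

Castiglioni M, Stradi FE (2026) Decoupling corruption and horizon in robust contextual pricing. Preprint, arXiv:2607.11210.

Chen X, Wang Y (2023) Robust dynamic pricing with demand learning in the presence of outlier customers. *Oper. Res.* 71(4):1362–1386. Published online April 2022.

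Cheng Z, Hatano K, Takimoto E (2026) Adversarial bandit optimization with globally bounded perturbations to convex losses. Preprint, arXiv:2606.19891.

Dietzfelbinger M, Rowe JE, Wegener I, Woelfel P (2010) Tight bounds for blind search on the integers and the reals. *Combin. Probab. Comput.* 19(5–6):711–728.

Freund Y, Schapire RE (1997) A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55(1):119–139.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* 40(8):999–1020.

Gupta A, Koren T, Talwar K (2019) Better algorithms for stochastic bandits with adversarial corruptions. *Proc. Conf. Learn. Theory.*

Gupta A, Guruganesh G, Paes Leme R, Schneider J (2025) Robust contextual pricing. *Adv. Neural Inform. Processing Systems* 38.

Huber PJ (1964) Robust estimation of a location parameter. *Ann. Math. Statist.* 35(1):73–101.

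Immorlica N, Sankararaman KA, Schapire R, Slivkins A (2019) Adversarial bandits with knapsacks. *Proc. 60th IEEE Sympos. Foundations Comput. Sci.*

Kalupahana K, Stradi FE, Castiglioni M, Marchesi A (2026) Toward optimal regret in robust pricing: Decoupling corruption and time. Preprint, arXiv:2605.08290.

Lei YM, Jasin S, Sinha A (2014) Near-optimal bisection search for nonparametric dynamic pricing with inventory constraint. Preprint, SSRN 2509425.

Lykouris T, Mirrokni V, Paes Leme R (2018) Stochastic bandits robust to adversarial corruptions. *Proc. 50th ACM Sympos. Theory Comput.*, 114–122.

Wang Z, Deng S, Ye Y (2014) Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Oper. Res.* 62(2):318–331.

Zimmert J, Seldin Y (2021) Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *J. Machine Learn. Res.* 22(28):1–49.

## Proofs of Statements

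### EC.1. Proof of Lemma 1

This is the usual argument (see, e.g., Bubeck and Cesa-Bianchi 2012). Let $Z_t=\sum_j\mu_t(j)e^{-\eta z_t(j)}$. Unrolling the update gives

$$
1\ge\mu_{T+1}(i)=\frac{\exp\big(-\eta\sum_tz_t(i)\big)}{n\prod_tZ_t}.
$$

Take logarithms, and use $\ln Z\le Z-1$ together with $e^{-s}\le1-s+s^2/2$ for $s\ge0$. This yields

$$
-\ln n-\eta\sum_tz_t(i)\le\sum_t\ln Z_t\le-\eta\sum_t\langle\mu_t,z_t\rangle+\frac{\eta^2}2\sum_t\langle\mu_t,z_t^2\rangle .
$$

Dividing by $\eta$ and rearranging proves the lemma. □
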